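\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Normality Preserving Maps of Finite Multiplicity]{Normality Preserving Borel Maps of Finite Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a Borel map of $\R^n$ into itself which takes no value more than $k$ times. Suppose that the image $N(\theta,I)T^{-1}$ of the normal law with mean $\theta$ and identity covariance is a nonsingular normal law for every $\theta$ in a finite set $\Theta$. We prove three results: (1) If $\Theta$ contains $2k$ collinear points in each of $n$ linearly independent directions, then $T$ is affine almost everywhere; (2) For $k\ge2$, any $2k-1$ real numbers $\theta_j$ and every sufficiently small $\delta>0$, some Borel map of $\R$ which takes no value more than $k$ times sends each $N(\theta_j,1)$ to $N(\theta_j,1+\delta)$. On the line, therefore, $\Theta$ forces $T$ to be affine if and only if it has at least $2k$ points; (3) For piecewise smooth maps of the line the corresponding number is exactly $k+1$.

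For a common variance on the line, this determines how far the hypothesis of bijectivity in a theorem of K. R. Parthasarathy \cite{P} can be relaxed.

\vskip0.1in
\noindent{\it AMS Subject Classification\,\,\,} 62E10
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

The study of measurable maps which carry a family of gaussian laws to gaussian laws goes back to Basu and Khatri \cite{BK} and Ghosh \cite{G}. Nabeya and Kariya \cite{NK} treated Borel automorphisms of $\R^n$, and Parthasarathy \cite[Theorem 3.1]{P} showed that for these a finite family is enough: an automorphism is affine as soon as it preserves the normality of $N(\theta,I)$ for $n+1$ affinely independent means $\theta$. Some restriction on the map is necessary. As recalled in \cite[Remark 3.3]{P}, Mase \cite{M} deduced from a theorem of Linnik \cite{L} that a single Borel map can send any finite set of normal laws on $\R$ to the standard one. Noninjective maps also appear in recent work on the identifiability of gaussian mixtures \cite{KRRA,Wu}, where they are assumed to be piecewise affine.

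Here we examine the range between the theorems of Parthasarathy and Mase, namely Borel maps whose fibres have at most $k$ points. On the line, with a common variance, we show that any $2k$ means force such a map to be affine and that no $2k-1$ means do. For $k\ge2$ the counterexample is a deterministic map which acts on the given laws exactly like the addition of independent gaussian noise. It cannot be piecewise smooth, because for piecewise smooth maps the exact number of means turns out to be $k+1$. In $\R^n$ we obtain a necessary and sufficient condition when the means lie on $n$ lines through one of them with independent directions. The case $k=1$ is Parthasarathy's theorem. We do not determine the least number of arbitrarily placed means when $n,k\ge2$; see Remark \ref{rem:open}.

We now fix the terminology. Null sets refer to Lebesgue measure $L$, and a map is called {\it affine} if it agrees a.e. with an affine map. The density of $N(0,a^2)$ is $\varphi_a$, and $\varphi$ is the standard normal density in any dimension. A Borel map $T:\R^n\to\R^n$ has {\it multiplicity at most $k$} if every fibre has at most $k$ points. It {\it preserves normality on} $\Theta$ if $N(\theta,I)T^{-1}$ is a nonsingular gaussian law for all $\theta\in\Theta$. We call $\Theta$ {\it $k$-rigid} if every map with these two properties is affine. Any other common nonsingular covariance matrix reduces to $I$ by a linear substitution. The following facts will be used.

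\begin{enumerate}
\item[(F1)] A nontrivial real combination of $m$ distinct exponentials $e^{tx}$, $t\in\R$, has at most $m-1$ real zeros, counted with multiplicity. Hence two measures with at most $k$ atoms each coincide if $2k$ of their exponential moments agree. Moreover, for distinct $t_1,\dots,t_{2r}$ the map
$$(z,w)\mapsto\Big(\sum_{p=1}^r w_pe^{t_jz_p}\Big)_{j\le 2r},\qquad z_1<\dots<z_r,\quad w_p>0,$$
is an analytic diffeomorphism onto an open set. This set is convex, by the existence of principal representations \cite[Chapter II]{KS}.

\item[(F2)] (Ax \cite[Theorem 3]{A}.) If $h_1,\dots,h_N$ are analytic on a connected open subset of $\R^n$ and $\Q$-linearly independent modulo constants, then $\R(h_1,\dots,h_N,e^{h_1},\dots,e^{h_N})$ has transcendence degree at least $N+\operatorname{rank}(\partial h_i/\partial y_j)$ over $\R$.

\item[(F3)] (Wilkie \cite{W}.) A projection of a set defined by finitely many equations and inequalities built from real polynomials and exponentials has finitely many connected components.

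\item[(F4)] Let $T:\R\to\R$ be Borel with $N(0,1)T^{-1}$ absolutely continuous. If $T$ has multiplicity at most $k$ outside a Borel null set $N$, then it agrees a.e. with a map of multiplicity at most $k$. Indeed, with $C$ the Cantor set, one may redefine $T$ on the null set $N\cup T^{-1}C$ as a Borel injection into $C$.
\end{enumerate}

\section{The fibres of a normality preserving map}

Let $T$ have multiplicity at most $k$ and preserve normality on a finite nonempty set $\Theta\subset\R^n$. Write $f_\theta$ for the density of $N(\theta,I)T^{-1}$. Inverse images of null sets under $T$ are null. By the Lusin--Novikov theorem \cite[\S18]{K} there is a partition of $\R^n$ into Borel sets $A_1,\dots,A_k$ on each of which $T$ is injective. Let $x_i:T(A_i)\to A_i$ be the inverse. Let $J_i$ be the density of the $\sigma$-finite measure $B\mapsto L(A_i\cap T^{-1}B)$, taken to vanish off $T(A_i)$.

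The points $x_i(y)$ with $J_i(y)>0$ form the {\it essential fibre} over $y$, and sums over $i$ below extend over these points. Almost every $x$ lies in the essential fibre over $T(x)$, and almost every essential fibre avoids a given null set.

\begin{proposition}\label{prop:fibre}
For $\theta\in\Theta$ and a.e. $y$,
\begin{equation}\label{eq:fibre}
f_\theta(y)=\sum_iJ_i(y)\,\varphi(x_i(y)-\theta).
\end{equation}
If $x_i$ agrees with a $C^1$ map $\tilde x_i$ on a Borel set $B$, then $J_i=|\det D\tilde x_i|$ a.e. on $B$.
\end{proposition}

\begin{proof}
Both sides of \eqref{eq:fibre} have integral $N(\theta,I)(T^{-1}B)$ over any Borel set $B$. For the second assertion, $\tilde x_i$ is injective on $B$, so the area formula gives $\int_{B'}J_i=L(x_i(B'))=\int_{B'}|\det D\tilde x_i|$ for all Borel $B'\subset B$.
\end{proof}

Consider now the condition
\begin{equation}\label{eq:lines}
\Theta\supset\{a_l+tv_l:\ t\in\Lambda_l,\ 1\le l\le n\},
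\end{equation}
where $a_l\in\R^n$, the vectors $v_l$ form a basis, and each $\Lambda_l\subset\R$ has $2k$ elements. The next proof uses Ax's theorem as in the theory of exponentially algebraic functions; compare \cite{JK}.

\begin{proposition}\label{prop:growth}
Under condition \eqref{eq:lines} there is a constant $C$ such that, for a.e. $y$, every point $x$ of the essential fibre over $y$ satisfies $|x|\le C(1+|y|)$.
\end{proposition}

\begin{proof}
Write
\begin{equation}\label{eq:mu}
\mu_{l,y}=\sum_iJ_i\,e^{a_l\cdot x_i-|x_i|^2/2}\,\delta_{v_l\cdot x_i}=\sum_{p=1}^{r_l}w_{lp}\,\delta_{z_{lp}},
\end{equation}
with $r_l\le k$, $z_{l1}<\dots<z_{lr_l}$ and $w_{lp}>0$. By \eqref{eq:fibre} there are quadratic polynomials $q_{l,t}$ such that, for a.e. $y$,
\begin{equation}\label{eq:mom}
\sum_pw_{lp}\,e^{tz_{lp}}=e^{q_{l,t}(y)},\qquad t\in\Lambda_l.
\end{equation}
Fix $r_1,\dots,r_n$ and retain only the equations for the $2r_l$ smallest elements of each $\Lambda_l$. By (F1) and (F3), the set of $y$ for which this system has a solution of the stated kind is open and has finitely many components. On it the solution is unique and analytic.

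Each $x_i$ is determined by relations $v_l\cdot x_i=z_{l,p(i,l)}$, $1\le l\le n$. So, up to a null set, $\R^n$ is a finite union of Borel sets $B$ of positive measure with the following properties. The numbers $r_l$, the indices $i$ that occur and the labels $p(i,l)$ are constant on $B$, and $B$ lies in one component $U$. The relations then extend the $x_i$ analytically from $B$ to $U$. By Proposition \ref{prop:fibre} we may also assume that $J_i=\pm\det Dx_i$ on $B$ with a constant sign, and this extends $J_i$ to $U$. It suffices to prove the bound on one such $B$.

Let $\Gamma$ be the additive group of functions on $U$ generated by the real constants, the coordinates $y_j$ and the functions $tz_{lp}$, $q_{l,t}$ with $t\in\Lambda_l$. Let $h_1,\dots,h_N$ represent a basis of the free abelian group $\Gamma/\R$, and put
$$F=\R(y,z,w,e^{h_1},\dots,e^{h_N}).$$
Suppose that an $\R$-derivation $\partial$ of $F$ satisfies the $n+N$ linear conditions $\partial y_j=0$, $\partial e^{h_\nu}=e^{h_\nu}\partial h_\nu$. Apply it to the retained equations \eqref{eq:mom}. Their Jacobian in $(z,w)$ is nonsingular, so $\partial z=\partial w=0$ and hence $\partial=0$. Thus $F$ has transcendence degree at most $n+N$. Differentiating the same equations with respect to $y_j$ shows that $\partial z_{lp}/\partial y_j\in F$. Therefore $J_i\in F$.

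Let $E$ be the $\Q$-span of $\Gamma$. By (F2), analytic elements of $F$ which are $\Q$-independent modulo $E$ have exponentials that are algebraically independent over $F$. Also $e^h$ is algebraic over $F$ for $h\in E$. It follows that exponentials of analytic elements of $F$ from distinct cosets of $E$ are linearly independent over the algebraic closure of $F$. Put $\psi_i=a_1\cdot x_i-|x_i|^2/2\in F$. The identity
$$w_{1p}=\sum_{i:\,p(i,1)=p}J_i\,e^{\psi_i}$$
holds on $B$, and so on $U$. The terms belonging to any coset other than $E$ must add up to zero. As they are positive on $B$, there are no such terms. Hence every $\psi_i$ lies in $E$. Each $z_{lp}$ equals some $v_l\cdot x_j$, so we obtain $|x_i|^2\le C(1+|y|^2+\max_j|x_j|)$ on $U$ for all $i$. This gives the bound.
\end{proof}

\section{The characterization theorem}

\begin{theorem}\label{thm:rigid}
Every set $\Theta\subset\R^n$ satisfying \eqref{eq:lines} is $k$-rigid.
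\end{theorem}

\begin{proof}
We may take $\Theta$ finite and use the notation of Section 2. Fix $l$. By \eqref{eq:mom} and Proposition \ref{prop:growth}, $|q_{l,t}(y)-q_{l,t'}(y)|\le C(1+|y|)$. So these differences are affine functions of $y$.

The function $t\mapsto\log\int e^{tz}\mu_{l,y}(dz)$ is convex. The second divided differences of $t\mapsto q_{l,t}(y)$ are therefore nonnegative affine functions of $y$, that is, constants. Newton's interpolation formula gives
$$q_{l,t}(y)=Q_l(y)+t\lambda_l(y)+c_{l,t},\qquad t\in\Lambda_l,$$
with $\lambda_l$ affine and $c_{l,t}$ constant. The translate of $e^{-Q_l(y)}\mu_{l,y}$ by $-\lambda_l(y)$ has at most $k$ atoms and the $2k$ exponential moments $e^{c_{l,t}}$. By (F1) it does not depend on $y$.

Consequently there are a matrix $A$ and a finite set $S\subset\R^n$ such that almost every essential fibre has the form $Ay+S'$ with $S'\subset S$. Suppose that $S'$ occurs on a set of positive measure. Proposition \ref{prop:fibre} gives
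$$f_\theta(y)=|\det A|\sum_{b\in S'}\varphi(Ay+b-\theta)$$
on that set, and hence everywhere. So $A$ is nonsingular, and integration shows that $S'$ is a single point $b$. This point is determined by the mean of $f_\theta$. Thus $x=AT(x)+b$ for a.e. $x$.
\end{proof}

\section{A counterexample for any $2k-1$ means}

Let $k\ge2$ and $m=2k-1$, and let $\theta_1=0,\theta_2,\dots,\theta_m$ be distinct real numbers. For small $\eps>0$ put $\rho=\sqrt{1-\eps^2}$ and $\gamma_\eps=N(0,\eps^2)$. A standard normal variable is the sum of $Y\sim N(0,\rho^2)$ and independent noise with law $\gamma_\eps$. We shall replace the noise by $k$-point laws having the same exponential moments at the $\theta_j$. Such laws form a one parameter family. We first choose the parameter at random so that the sum stays exactly normal, and then eliminate the randomization.

Let $V$ be the span of the functions $e^{\theta_jx}$, $j\le m$. We write $e\perp V$ if $\int eg\,dx=0$ for all $g\in V$. Choose one more number $\theta_{m+1}$, distinct from the others. By (F1) there are $g_0,\dots,g_{m-1}\in V$ and $g_m\in V+\R e^{\theta_{m+1}x}$ with
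$$g_r(x)=x^r+O(x^m)\quad(r<m),\qquad g_m(x)=x^m+O(x^{m+1}).$$
A {\it rule} is a probability measure $\nu$ with exactly $k$ atoms, carrying all its mass, such that $\int g\,d\nu=\int g\,d\gamma_\eps$ for all $g\in V$. By (F1) the rules are parametrized by the number $s=\eps^{-m}\int g_m\,d(\nu-\gamma_\eps)$, which ranges over an open interval $S$. We write
$$\nu_s=\sum_{i=1}^kw_i(s)\,\delta_{\xi_i(s)},\qquad\xi_1<\dots<\xi_k,$$
where $w_i$ and $\xi_i$ are analytic on $S$. Throughout, $\eps$ is sufficiently small and constants do not depend on it.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] The interval $S$ contains a fixed interval $[-s_0,s_0]$. There $w_i$ and $\xi_i/\eps$ extend to analytic functions of $(s,\eps)$ across $\eps=0$. At $s=\eps=0$ they give the $k$-point Gauss--Hermite formula for $N(0,1)$.
\item[(ii)] None of the functions $\xi_i$ and $\xi_i-\xi_l$, $i\ne l$, is constant on $S$.
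\item[(iii)] For $|t|\ge1$ there is a rule
$$\nu_{\sigma(t)}=\omega(t)\delta_t+\sum_{i<k}\omega_i(t)\delta_{\eps\eta_i(t)},\qquad\omega(t)=\frac{\eps^{m-1}\kappa(t)}{g_{m-1}(t)}.$$
The functions $\kappa,1/\kappa,\omega_i,\eta_i$ extend smoothly across $\eps=0$, and they and each of their derivatives in $(t,\eps)$ are bounded. The map $\sigma$ is a diffeomorphism of $\{|t|\ge1\}$ onto a relatively closed subset of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_{r,\eps}(x)=\eps^{-r}g_r(\eps x)$ is entire in $(x,\eps)$ and equals $x^r$ at $\eps=0$. In the unknowns $w_i$ and $\xi_i/\eps$, the equations for $\nu_s$ are
$$\sum_iw_i\,g_{r,\eps}(\xi_i/\eps)=\int g_{r,\eps}\varphi+s\,1_{\{r=m\}},\qquad0\le r\le m.$$
At $s=\eps=0$ the Gauss--Hermite formula is a solution with nonsingular Jacobian. The implicit function theorem gives (i).

Let $H_j$ be the monic Hermite polynomials. At $\eps=0$ the monic polynomial vanishing at the rescaled nodes is orthogonal to all polynomials of degree at most $k-2$. Testing it against $H_{k-1}$ shows that it equals $H_k-sH_{k-1}/(k-1)!$. So the rescaled nodes solve $H_k/H_{k-1}=s/(k-1)!$, and none is constant in $s$. No difference of two of them is constant either, because a nonconstant rational function has no period. Both properties persist for small $\eps$, which proves (ii).

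The function $g_{m-1}$ has a zero of even order $m-1$ at $0$. By (F1) it is positive elsewhere, and all $m$ exponentials occur in it. Since $V$ is closed under differentiation, the ratios $g_r/g_{m-1}$, $r<m$, are bounded on $|t|\ge1$, as is each of their derivatives. Put $b_r=\eps^{m-1-r}g_r(t)/g_{m-1}(t)$, so that $b_{m-1}=1$. The equations for the rule in (iii) are
$$\sum_{i<k}\omega_i\,g_{r,\eps}(\eta_i)+\kappa b_r=\int g_{r,\eps}\varphi,\qquad0\le r\le m-1.$$
At $\eps=b_0=\dots=b_{m-2}=0$ they are solved by the $(k-1)$-point Gauss--Hermite formula and $\kappa=(k-1)!$. The Jacobian is block triangular and nonsingular. Hence the solution is analytic in $(\eps,b_0,\dots,b_{m-2})$ near the origin, and the bounds follow. Finally, $t$ is the only node outside $(-1,1)$, so $\sigma$ is injective. Its inverse is given by $\xi_k$ for $t\ge1$ and by $\xi_1$ for $t\le-1$. These functions are analytic on all of $S$, which proves the last assertion.
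\end{proof}

If the rule is chosen independently of $Y$ and close to $\nu_0$, the density of the sum is too small in the tails. The next lemma measures the deficit.

\begin{lemma}\label{lem:deficit}
There are an even continuous probability density $\beta$ supported in $[-s_0,s_0]$ and constants $c,C>0$, $R\ge6$, with the following property. If $\bar\nu=\int\nu_s\beta(s)\,ds$ and $d=\varphi-\varphi_\rho*\bar\nu$, then $d\perp V$ and
$$|d(x)|\le C\eps^{m+1}e^{-x^2/4}\quad(x\in\R),\qquad d(x)\ge c\,\eps^{m+1}\varphi_\rho(x)\quad(|x|\ge R).$$
\end{lemma}

\begin{proof}
Since $\varphi=\varphi_\rho*\gamma_\eps$, we have $d\perp V$ and $d(x)=\varphi_\rho(x)\Psi(\eps x/\rho^2,\eps)$, where
$$\Psi(\tau,\eps)=\int\exp\Big(\frac{\tau\xi}{\eps}-\frac{\xi^2}{2\rho^2}\Big)(\gamma_\eps-\bar\nu)(d\xi).$$
The integral against $\gamma_\eps$ is $\rho e^{\rho^2\tau^2/2}$. By Lemma \ref{lem:rules}(i) the integral against $\bar\nu$ is at most $e^{C|\tau|}$, and $\Psi$ is analytic across $\eps=0$. So there is $\tau_0$, independent of $\beta$, such that $\tau^{2k}\le\Psi\le e^{\tau^2/2}$ for $|\tau|\ge\tau_0$.

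As $\beta$ is even, $\gamma_\eps-\bar\nu$ annihilates $g_0,\dots,g_m$. Take $\tau=a\eps$ with $a$ fixed, and subtract from the integrand the combination of these functions having the same Taylor polynomial of degree $m$. This gives $\Psi(a\eps,\eps)=O(\eps^{2k})$ for every $a$. Hence $\Psi$ vanishes to order $2k$ at the origin, and for $|\tau|\le\tau_0$
\begin{equation}\label{eq:Psi}
\begin{gathered}
|\Psi(\tau,\eps)|\le C(|\tau|+\eps)^{2k},\\
|\Psi(\tau,\eps)-\Psi(\tau,0)|\le C\eps(|\tau|+\eps)^{2k-1}.
\end{gathered}
\end{equation}
The upper bound for $|d|$ follows.

Let the support of $\beta$ shrink to $0$. The entire function $\Psi(\tau,0)/\tau^{2k}$ then converges locally uniformly to $\tau^{-2k}$ times the error of the Gauss--Hermite formula for $e^{\tau x}$. The error for a function $\phi$ is $k!\,\phi^{(2k)}(x_0)/(2k)!$ for some $x_0$, so the limit is positive for all real $\tau$, including $\tau=0$. Fix $\beta$ and $0<c<1$ with $\Psi(\tau,0)\ge2c\tau^{2k}$ for $|\tau|\le\tau_0$. If $R$ is large, \eqref{eq:Psi} gives $\Psi(\tau,\eps)\ge c\tau^{2k}$ whenever $|\tau|\ge R\eps$. This yields the lower bound.
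\end{proof}

A {\it plan} is a probability measure $\pi$ on $\R\times S$ whose first marginal is $N(0,\rho^2)$ and for which $\int\delta_y*\nu_s\,\pi(dy,ds)=N(0,1)$. For an integrable function $\psi$ on $\R\times S$ put
$$M_0\psi(y)=\int\psi(y,s)\,ds,\qquad M_1\psi(x)=\sum_{i=1}^k\int w_i(s)\,\psi(x-\xi_i(s),s)\,ds.$$
Thus $f\ge0$ is the density of a plan when $M_0f=\varphi_\rho$ and $M_1f=\varphi$. If $\psi$ vanishes for large $|y|$ and $M_0\psi=0$, then $M_1\psi\perp V$, by the definition of a rule. We write $v\otimes\beta$ for the function $v(y)\beta(s)$.

We shall fill the deficit with the distant nodes of Lemma \ref{lem:rules}(iii). Take a smooth probability density $\chi_0$ supported in $[3,4]$ and a smooth function $\alpha:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Put
$$\chi(x,y)=\alpha(x)\chi_0(y)+(1-\alpha(x))\chi_0(-y).$$
Then $\int\chi(x,y)\,dy=1$, and $\chi$ vanishes unless $|y|\le4$ and $|x-y|\ge2$. Let $c_0=\max_j|\theta_j|$. For continuous $u$ with $\|u\|=\int|u(x)|e^{c_0|x|}dx<\infty$ define
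$$Pu(y,\sigma(t))=\frac{u(y+t)\,\chi(y+t,y)}{\omega(t)\,|\sigma'(t)|},\qquad\cF u=Pu-(M_0Pu)\otimes\beta,$$
with $Pu(y,s)=0$ for $s$ outside the range of $\sigma$. Both functions are continuous, $P$ preserves positivity, and
\begin{equation}\label{eq:M0P}
|M_0Pu|\le C\eps^{1-m}\|u\|\,1_{[-4,4]}.
\end{equation}

\begin{lemma}\label{lem:solve}
\begin{enumerate}
\item[(i)] $M_0\cF u=0$ and $M_1\cF u=u+Ku$, where $Ku$ is supported in $[-5,5]$ and $\|Ku\|_{C^1}\le C\|u\|$.
\item[(ii)] There is a linear map $\cG$, defined on compactly supported $C^1$ functions $e\perp V$, such that $\cG e$ is continuous and $M_0\cG e=0$. If $e$ is supported in $[-a,a]$, then
\begin{gather*}
|\cG e|\le C_a\eps^{-m}\|e\|_{C^1}1_{[-a,a]}\otimes\beta,\\
|M_1\cG e-e|\le C_a\eps\|e\|_{C^1}1_{[-a-1,a+1]}.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clearly $M_0\cF u=0$, and the distant nodes contribute exactly $u$ to $M_1\cF u$. Put $\lambda_t=\nu_{\sigma(t)}-\omega(t)\delta_t-\bar\nu$. The remaining contribution is $Ku(z)=\eps^{1-m}\int\tilde K(z,x,\eps)u(x)\,dx$, where $\tilde K(\cdot,x,\eps)$ is the density of the signed measure
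$$\int\chi(x,y)\,\frac{g_{m-1}(x-y)}{\kappa(x-y)}\;\delta_y*\lambda_{x-y}\,dy.$$
It is supported in $[-5,5]$. The maps $y\mapsto y+\eps\eta_i(x-y)$ have derivative $1+O(\eps)$. By Lemma \ref{lem:rules} and a change of variables, $\tilde K$ is smooth across $\eps=0$, and each of its derivatives in $(z,\eps)$ is $O(e^{c_0|x|})$.

The measure $\lambda_t$ has total variation at most $2$ and lies within $O(\eps)$ of $0$. It satisfies $\int g_r\,d\lambda_t=-\omega(t)g_r(t)$ for $r<m$. For a smooth test function $\phi$ we have
$$\phi(y+\xi)=\sum_{r<m}\phi^{(r)}(y)\,g_r(\xi)/r!+O(|\xi|^m).$$
Hence $\int\tilde K(z,x,\eps)\phi(z)\,dz=O(\eps^{m-1})$ for every fixed $x$ and $\phi$. So the derivatives of $\tilde K$ in $\eps$ of order less than $m-1$ vanish at $\eps=0$. Taylor's formula now gives $|\tilde K|+|\partial_z\tilde K|\le C\eps^{m-1}e^{c_0|x|}$.

(ii) Let $v$ be the solution of $\prod_{j\le m}(-d/dx-\theta_j)\,v=e$ which vanishes to the left of $-a$. As $e\perp V$, it also vanishes to the right of $a$, and $\|v\|_{C^{m+1}}\le C_a\|e\|_{C^1}$. Put
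$$\beta_1(s)=m!\,s\beta(s)\Big/\!\int s^2\beta(s)\,ds,\qquad\cG e=\eps^{-m}v\otimes\beta_1.$$
Then $M_0\cG e=0$ and $M_1\cG e=\eps^{-m}v*\lambda$, where $\lambda=\int\nu_s\beta_1(s)\,ds$. This measure has bounded variation, lies within $O(\eps)$ of $0$, annihilates $V$ and satisfies $\int g_m\,d\lambda=m!\,\eps^m$. For each $x$ there is $g\in V$ such that, for $|\xi|\le1$,
$$v(x-\xi)=g(\xi)+e(x)g_m(\xi)/m!+O(\|v\|_{C^{m+1}}|\xi|^{m+1}).$$
The coefficient of $g_m$ is found by applying $\prod_{j\le m}(d/d\xi-\theta_j)$ at $\xi=0$. Integration against $\lambda$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:plan}
For every sufficiently small $\eps$ there is a plan with a continuous density $f$ having the following property. Let $\psi_N$ be continuous functions with a common compact support in $\R\times S$, such that $M_0\psi_N$ and $M_1\psi_N$ tend to $0$ uniformly as $N\to\infty$. Then there are continuous functions $\tilde\psi_N$ with
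$$M_0\tilde\psi_N=M_0\psi_N,\qquad M_1\tilde\psi_N=M_1\psi_N,\qquad|\tilde\psi_N|\le o(1)f.$$
\end{lemma}

\begin{proof}
For continuous compactly supported $e\perp V$ we have $Ke\perp V$. Put $\cA e=\cF e-\cG Ke$. Then $M_0\cA e=0$. The function $M_1\cA e-e$ is orthogonal to $V$, supported in $[-6,6]$ and bounded by $C\eps\|e\|$. For $\eps$ below a threshold independent of $e$, a Neumann series therefore gives a continuous $e^\sharp\perp V$ with
$$M_1\cA e^\sharp=e,\qquad|e^\sharp-e|\le C\eps\|e\|\,1_{[-6,6]}.$$

By Lemma \ref{lem:deficit} there is a fixed smooth $b\ge0$, supported in $[-R-1,R+1]$, such that $u_0=d+\eps^{m+1}b$ satisfies $u_0\ge c\,\eps^{m+1}\varphi_\rho$ everywhere. Also $\|u_0\|=O(\eps^{m+1})$. Put
$$e_0=M_1\cF u_0-d=\eps^{m+1}b+Ku_0,\qquad e_1=M_1\cG e_0-e_0.$$
Both are orthogonal to $V$ and supported in $I=[-R-2,R+2]$. Moreover $\|e_0\|_{C^1}=O(\eps^{m+1})$ and $\sup|e_1|=O(\eps^{m+2})$. The continuous function
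$$f=\varphi_\rho\otimes\beta+\cF u_0-\cG e_0+\cA e_1^\sharp$$
satisfies $M_0f=\varphi_\rho$ and $M_1f=\varphi_\rho*\bar\nu+d=\varphi$. For small $\eps$ the function $u=u_0+e_1^\sharp$ is strictly positive. By \eqref{eq:M0P} and Lemma \ref{lem:solve},
$$|f-\varphi_\rho\otimes\beta-Pu|\le C\eps\,1_I\otimes\beta.$$
Hence $f\ge\frac12\varphi_\rho\otimes\beta+Pu\ge0$ for small $\eps$.

Now fix such an $\eps$. Given $\psi_N$, put
$$e_N=M_1\big(\psi_N-(M_0\psi_N)\otimes\beta\big),\qquad\tilde\psi_N=(M_0\psi_N)\otimes\beta+\cA e_N^\sharp.$$
Then $\tilde\psi_N$ has the required images under $M_0$ and $M_1$. The functions $e_N^\sharp$ have a common compact support and tend to $0$ uniformly. So $|e_N^\sharp|\le o(1)u$, and $|Pe_N^\sharp|\le o(1)Pu$. All other terms of $\tilde\psi_N$ are bounded by $o(1)\varphi_\rho\otimes\beta$.
\end{proof}

Given a plan $\pi$, let $(Y,Z)$ have law $\pi$, and let $X$ have conditional law $\delta_Y*\nu_Z$ given $(Y,Z)$. The next lemma eliminates randomization in the spirit of \cite{DWW}, but it does so in two directions at once. Its proof combines rapid oscillations with Baire's theorem, a method borrowed from convex integration; see for instance \cite{DS}.

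\begin{lemma}\label{lem:pure}
For every sufficiently small $\eps$ there is a plan under which, almost surely, $Y$ is a Borel function of $X$ and $Z$ is a Borel function of $Y$.
\end{lemma}

\begin{proof}
Fix $\eps$ and $f$ as in Lemma \ref{lem:plan}. Let $\cP$ be the set of plans having a continuous density bounded below by a positive multiple of $f$. Its closure $\overline\cP$ in the weak topology of probability measures on $\R\times S$ is a Polish space and consists of plans.

Fix a continuous strictly increasing function $h:\R\to(0,1)$. Let $(H,W)$ be either $(h(Y),X)$ or $(h(Z),Y)$. In both cases, given $(Y,Z)=(y,s)$, the variable $W$ equals $p_i=y+\xi_i(s)$ with probability $w_i(s)$, $i\in\mathcal I$. Here $\mathcal I=\{1,\dots,k\}$ in the first case, while in the second $\mathcal I=\{0\}$, $\xi_0=0$ and $w_0=1$. The functional
$$\Delta(\pi)=E\operatorname{Var}(H\mid W)=\inf_{b\in C_b(\R)}E(H-b(W))^2$$
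is upper semicontinuous. We show that its infimum on every nonempty open subset of $\overline\cP$ is $0$. Then $\{\Delta=0\}$ is a dense $G_\delta$ set in each of the two cases, and any plan in the intersection of these sets will do.

Let $\pi\in\cP$ have density $g$, and let $\zeta:\R\times S\to[0,1]$ be continuous with compact support. Write $E(\zeta\mid W)=A(W)$ and $E(\zeta H\mid W)=B(W)$. Since $W$ has a gaussian density, the formulas for $M_0$ and $M_1$ show that $A$ and $B$ may be taken continuous, with $0\le B\le A\le1$. Put
$$a_i=\zeta\cdot\big(HA(p_i)-B(p_i)\big),\qquad\psi_N=\frac g{2k}\sum_{i\in\mathcal I}a_i\cos Np_i.$$
Then $|\psi_N|\le g/2$. The values of $2kM_0\psi_N$ and $2kM_1\psi_N$ at $x$ are sums of the integrals
$$\int(w_l\,g\,a_i)(x-\xi_l(s),s)\,\cos N\big(x+\xi_i(s)-\xi_l(s)\big)\,ds,$$
with $l=0$ for $M_0$ and $1\le l\le k$ for $M_1$. The terms with $l=i$ add up to zero, because
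\begin{equation}\label{eq:cond}
E\big(\zeta\,(HA(W)-B(W))\mid W\big)=0.
\end{equation}
For $l\ne i$ the function $\xi_i-\xi_l$ is analytic and nonconstant, so the integral tends to $0$ by the Riemann--Lebesgue lemma. The convergence is uniform in $x$, because the amplitudes range over a compact subset of $L^1(S)$.

Lemma \ref{lem:plan} now shows that, for large $N$, $g+\psi_N-\tilde\psi_N$ is the density of a plan $\pi_N\in\cP$. Since $\tilde\psi_N\to0$ in $L^1$, we have $\pi_N\to\pi$ weakly. The product $\cos Np_i\cos Np_l$ tends weakly to $1/2$ if $i=l$ and to $0$ otherwise. Together with \eqref{eq:cond} this gives, for every $b\in C_b(\R)$,
$$E_{\pi_N}\big[(H-b(W))\cos NW\big]\longrightarrow\eta:=\frac1{4k}E_\pi\big[H\zeta\,(HA(W)-B(W))\big].$$
Use $b(W)+\eta\cos NW$ as a predictor of $H$ under $\pi_N$, let $N\to\infty$, and take the infimum over $b$. We obtain
$$\limsup_N\Delta(\pi_N)\le\Delta(\pi)-\eta^2.$$
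As $\zeta$ increases to $1$, $\eta$ tends to $\Delta(\pi)/4k$. So the infimum $\Delta_0$ of $\Delta$ over the members of $\cP$ in a nonempty open subset of $\overline\cP$ satisfies $\Delta_0\le\Delta_0-(\Delta_0/4k)^2$. Hence $\Delta_0=0$.
\end{proof}

\begin{theorem}\label{thm:noise}
Let $k\ge2$ and let $\Theta\subset\R$ have at most $2k-1$ elements. For every sufficiently small $\delta>0$ there is a Borel map $T:\R\to\R$ of multiplicity at most $k$ such that
$$N(\theta,1)T^{-1}=N(\theta,1+\delta),\qquad\theta\in\Theta.$$
\end{theorem}

\begin{proof}
After enlarging and translating $\Theta$ we may assume that it is the set $\{\theta_1,\dots,\theta_m\}$ above. Choose $\eps$ so that $\rho^{-2}=1+\delta$. Take the plan of Lemma \ref{lem:pure}, with $Y=T_0(X)$ and $Z=s(Y)$ almost surely. Since $X\sim N(0,1)$, almost every $x$ is one of the $k$ numbers $T_0(x)+\xi_i(s(T_0(x)))$. By (F4) we may assume that $T_0$ has multiplicity at most $k$.

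For $\theta\in\Theta$ we have $E(e^{\theta X}\mid Y,Z)=e^{\theta Y+\eps^2\theta^2/2}$. Thus, for every bounded Borel function $\phi$,
$$E\big[\phi(T_0(X))\,e^{\theta X-\theta^2/2}\big]=E\big[\phi(Y)\,e^{\theta Y-\rho^2\theta^2/2}\big].$$
This says that $N(\theta,1)T_0^{-1}=N(\rho^2\theta,\rho^2)$. Take $T=\rho^{-2}T_0$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] If a nonzero linear functional takes at most $2k-1$ values on $\Theta\subset\R^n$, then $\Theta$ is not $k$-rigid.
\item[(ii)] A subset of $\R$ is $k$-rigid if and only if it has at least $2k$ elements.
\item[(iii)] Let $v_1,\dots,v_n$ be a basis of $\R^n$ and $0\in\Lambda_l\subset\R$. The set $\{\theta_0+tv_l:t\in\Lambda_l,\ 1\le l\le n\}$ is $k$-rigid if and only if every $\Lambda_l$ has at least $2k$ elements.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), first let $n=1$, and enlarge $\Theta$ to $2k-1$ points. If $k\ge2$, the map of Theorem \ref{thm:noise} fixes two means and changes the variance, so it is not affine. If $k=1$, reflect a bounded interval centred at the single mean and fix its complement. For general $n$, choose orthonormal coordinates in which the functional is a multiple of the first coordinate. Apply the map just found to that coordinate and leave the others unchanged. Parts (ii) and (iii) follow from (i) and Theorem \ref{thm:rigid}, using in (iii) the functionals dual to the $v_l$.
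\end{proof}

\begin{remark}\label{rem:open}
Any $n$ points of $\R^n$ lie in a hyperplane. By Corollary \ref{cor:sharp}, the least size of a $k$-rigid subset of $\R^n$ is therefore between $n+2k-1$ and $n(2k-1)+1$. These bounds agree when $n=1$ or $k=1$. In particular the number $n+1$ in \cite[Theorem 3.1]{P} cannot be lowered. We do not know the least size in the other cases.
\end{remark}

\section{Piecewise smooth maps of the line}

Call $T:\R\to\R$ {\it piecewise smooth} if almost all of $\R$ is covered by countably many Borel sets, on each of which $T$ agrees with a $C^1$ function. As in the piecewise linear maps of \cite[Theorem 4.4]{P}, the pieces need not be intervals. Every a.e. differentiable function is of this kind \cite[3.1.16]{F}.

We need an analogue of (F2) for the odd function $G(x)=\int_0^xe^{-t^2/2}dt$. Its proof follows the method of Ax \cite{A}, with the structure equation of a connection form used as in \cite{BCFN}.

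\begin{lemma}\label{lem:ax}
Let $u_1,\dots,u_N$, $N\ge1$, be nonconstant germs of analytic functions of one variable with $u_a\ne\pm u_b$ for $a\ne b$. Then the field generated by all $u_a$ and $G(u_a)$ has transcendence degree at least $N+1$ over $\C$.
\end{lemma}

\begin{proof}
Let $\cM$ be the field of meromorphic germs and $\Omega$ its space of K\"ahler differentials over $\C$. Elements of $\cM$ are algebraically independent exactly when their differentials are linearly independent over $\cM$. Let $\iota$ be the contraction with $\iota(dh)=h'$, and put $\mathcal D=d\iota+\iota d$. Then $\mathcal D(h\omega)=h'\omega+h\mathcal D\omega$. Applying $\mathcal D$ to a shortest linear relation shows that forms in $\ker\mathcal D$ which are independent over $\C$ are independent over $\cM$.

Put $E_a=e^{-u_a^2/2}$ and
$$\alpha_a=\frac{dE_a}{E_a}+u_a\,du_a,\quad\beta_a=d\big(G(u_a)\big)-E_a\,du_a,\quad\eta_a=\beta_a-G(u_a)\alpha_a.$$
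These forms lie in $\ker\iota$, and $d\alpha_a=0$, $d\eta_a=\alpha_a\wedge\eta_a$. So the $\C$-span $W$ of all $\alpha_a$ and $\eta_a$ lies in $\ker\mathcal D$. Let $A$ be the $\C$-span of the $\alpha_a$. We claim that the $\eta_a$ are independent modulo $A$.

Otherwise take a relation $\sum_{a\in J}c_a\eta_a\in A$ with nonzero coefficients and $J$ minimal. Then $\sum c_a\alpha_a\wedge\eta_a=0$, and by the first paragraph this holds already in $\bigwedge^2_\C W$. Contracting with any $\ell\in W^*$ gives $\sum c_a\ell(\alpha_a)\eta_a\in A$. By minimality all $\alpha_a$, $a\in J$, equal one form $\alpha$. For nonconstant $h$ the germ $e^h$ is transcendental over $\C(h)$. Hence $\alpha\ne0$, and the $u_a^2$, $a\in J$, differ by constants. Write $u_a^2=2q+b_a$, where the constants $b_a$ are distinct and one of them is $0$.

From $\alpha\wedge\sum c_a\eta_a=0$ we get $\sum c_a\eta_a=c\alpha$ with $c\in\C$. With
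$$h=e^q\Big(c+\sum c_aG(u_a)\Big),\qquad v=\sum c_ae^{-b_a/2}u_a,$$
this reads $dh=dv+h\,dq$. As $v$ is algebraic over $\C(q)$, so is $h$. Thus $e^z\big(c+\sum c_aG(\sqrt{2z+b_a})\big)$ is an algebraic function of $z$. Continue it around $z=0$ and subtract. It follows that $e^zG(\sqrt{2z})$ is algebraic, which contradicts its growth as $z\to+\infty$. The claim is proved.

The $\eta_a$ together with a basis of $A$ are now independent over $\cM$. Hence so are the $\beta_a$. They lie in $\ker\iota$ and $du_1$ does not. This gives $N+1$ independent forms in the span of the $du_a$ and $d(G(u_a))$.
\end{proof}

\begin{lemma}\label{lem:branches}
Let $\theta_1,\dots,\theta_m$ be distinct real numbers and $m>r\ge1$. Let $x_1,\dots,x_r$ be real analytic near $y_0$, with nonzero derivatives of signs $\epsilon_1,\dots,\epsilon_r$. Suppose that near $y_0$
\begin{equation}\label{eq:branches}
\sum_{i=1}^r\epsilon_i\,x_i'(y)\,\varphi(x_i(y)-\theta_j)=\varphi_{\sigma_j}(y-\mu_j),\qquad1\le j\le m.
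\end{equation}
Then $r=1$, and $x_1$ is the affine function determined by $x_1(\mu_j)=\theta_j$, $1\le j\le m$.
\end{lemma}

\begin{proof}
By integration, each of the functions
$$\sum_i\epsilon_iG(x_i-\theta_j)-G\big((y-\mu_j)/\sigma_j\big)$$
is constant. Let $u_1,\dots,u_N$ represent the arguments of $G$ up to sign. Regard these $m$ expressions as linear forms $\ell_1,\dots,\ell_m$ in the symbols $G(u_a)$. Put two nonaffine functions $x_i$ in the same class if their sum or difference is constant, and let $p$ be the number of classes. The $u_a$ generate a field of transcendence degree at most $p+1$. By Lemma \ref{lem:ax} the forms $\ell_j$ have rank at most $p$. So the space $\mathcal C=\{c\in\R^m:\sum c_j\ell_j=0\}$ has dimension at least $m-p>0$.

Suppose that $p\ge1$. Write the members of one class as $\epsilon_ix+b_i$, with $x$ increasing. Identify $c\in\mathcal C$ with the measure $\sum c_j\delta_{\theta_j}$, and let $\check c$ be its reflection in $0$. The terms from this class must cancel among themselves, which means that
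$$c*\lambda_++\check c*\lambda_-=0,\qquad\lambda_+=\sum_{\epsilon_i=1}\delta_{-b_i},\quad\lambda_-=\sum_{\epsilon_i=-1}\delta_{b_i}.$$
Take $c\ne0$. Then neither $\lambda_+$ nor $\lambda_-$ vanishes. So every class has at least two members, and $p\le r/2$. Comparing total masses gives $c(\R)=0$, so $c$ has at least two atoms. Comparing the largest atoms of the two convolutions shows that the midpoint $\theta^*$ of the extreme atoms of $c$ is the same for all nonzero $c\in\mathcal C$. Hence restriction to either open side of $\theta^*$ is injective on $\mathcal C$, and $\dim\mathcal C\le m/2$. We obtain $m/2\le p\le r/2$, a contradiction.

Thus all $x_i$ are affine and \eqref{eq:branches} holds on $\R$. Integration gives $r=1$, and comparison of means gives $x_1(\mu_j)=\theta_j$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Let $\Theta=\{\theta_1,\dots,\theta_m\}\subset\R$ have $m\ge1$ elements. Every piecewise smooth Borel map of multiplicity at most $k$ which preserves normality on $\Theta$ is affine if and only if $m\ge k+1$.
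\end{theorem}

\begin{proof}
Let $m\ge k+1$ and let $T$ be such a map, with $N(\theta_j,1)T^{-1}=N(\mu_j,\sigma_j^2)$. On each piece, the points where the corresponding $C^1$ function has derivative zero have a null image by Sard's theorem, so they form a null set. Hence almost all of $\R$ is covered by countably many Borel sets $B$, over each of which the essential fibre is given by $C^1$ functions $x_1,\dots,x_r$, $r\le k$, whose derivatives have constant signs $\epsilon_i$. By Proposition \ref{prop:fibre}, \eqref{eq:branches} holds a.e. on $B$.

By (F1) the first $r$ equations can be solved in the form $x'=U(y,x)$, where $x=(x_1,\dots,x_r)$ and $U$ is analytic wherever the $x_i$ are distinct. The other equations become analytic conditions $\Phi_j(y,x)=0$. Put $\partial=\partial_y+U\cdot\nabla_x$. If an analytic function $\Phi$ vanishes at $(y,x(y))$ for a.e. $y\in B$, then so does $\partial\Phi$, as one sees by differentiating at density points. Thus for a.e. $y_0\in B$ all the functions $\partial^N\Phi_j$ vanish at $(y_0,x(y_0))$. The analytic solution of $x'=U(y,x)$ through this point then satisfies all the equations \eqref{eq:branches}. By Lemma \ref{lem:branches}, $r=1$ and $x_1(y_0)$ is the value at $y_0$ of one fixed affine function. So $T$ is affine.

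For the converse, the case $m=1$ is settled by the reflection used in Corollary \ref{cor:sharp}. For $m\ge2$ we construct a piecewise smooth map of multiplicity at most $m$ which sends every $N(\theta_j,1)$ to $N(0,1)$. Such a map is not affine. Put $\mathbf p(x)=(\varphi(x-\theta_j))_{j\le m}$ and $\mathbf 1=(1,\dots,1)$. Consider analytic functions $x_1,\dots,x_m$ on an open interval, with positive derivatives and disjoint ranges, such that
\begin{equation}\label{eq:block}
\sum_{i=1}^mx_i'(t)\,\mathbf p(x_i(t))=\mathbf 1.
\end{equation}
If $B$ is a Borel subset of the interval with $L(B)>0$, call $\bigcup_ix_i(B)$ a {\it block}. The integral of $\mathbf p$ over this block is $L(B)\mathbf 1$. Take a maximal family of disjoint blocks. It is countable, and the complement $A$ of its union satisfies $\int_A\mathbf p=a\mathbf 1$ for some $a\ge0$.

Suppose that $L(A)>0$. Draw $z_1,z_2,\dots$ independently from $N(0,1)$ conditioned on $A$. Almost surely they are density points of $A$, and their closure contains almost all of $A$. Almost surely, too, $\mathbf 1$ is not in the span of any $m-1$ of the vectors $\mathbf p(z_i)$, because the relevant determinant is a nonzero analytic function. The vector $\mathbf 1$ lies in the convex cone generated by the $\mathbf p(z_i)$. Otherwise some $c\ne0$ would satisfy $c\cdot\mathbf 1\le0$ and $c\cdot\mathbf p\ge0$ a.e. on $A$, forcing $c\cdot\mathbf p=0$ a.e. on $A$, contrary to (F1). By Carath\'eodory's theorem, after renumbering, $\mathbf 1=\sum_{i\le m}w_i\mathbf p(z_i)$ with all $w_i>0$. Solve \eqref{eq:block} with $x_i(0)=z_i$. Then $x_i'(0)=w_i>0$, and $0$ is a density point of each set $x_i^{-1}(A)$. This produces a block inside $A$, contradicting maximality.

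So the blocks cover almost all of $\R$, and their parameter sets $B_1,B_2,\dots$ have total length $1$. On the $\nu$th block send $x_i(t)$ to
$$L(B_1)+\dots+L(B_{\nu-1})+L\big(B_\nu\cap(-\infty,t)\big).$$
As a function of $t$ this is Lipschitz, and it is injective on the density points of $B_\nu$. By \eqref{eq:block} the resulting map carries every $N(\theta_j,1)$ to the uniform law on $(0,1)$. Compose it with the standard normal quantile function and apply (F4).
\end{proof}

\begin{remark}
The second half of the proof shows that, for $m$ normal laws with a common variance, the map in Mase's theorem can be chosen with multiplicity at most $m$. The first half shows that a map as in Theorem \ref{thm:noise} is never piecewise smooth when $\Theta$ has more than $k$ elements. For example, any three means force a piecewise smooth map of multiplicity at most two to be affine, whereas for Borel maps four means are necessary and sufficient.
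\end{remark}

\end{document}
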